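# Finite dominating sets for the ordered anti-Weber problem under every norm in $\mathbb{R}^2$

Claude

*Autonomous unpublished manuscript*

**Keywords:** Location theory; Obnoxious facilities; Ordered anti-Weber problem; Finite dominating sets

**Abstract.** The ordered anti-Weber problem asks for a point of a polygon with $m$ vertices that maximizes a non-negative combination of the sorted weighted distances to $n$ sites. The known candidate set, defined by weighted bisectors, can be infinite. We prove that, for every norm, it has a subset of at most $m10^n+n^n$ points containing an optimal solution for every choice of the coefficients. With equal weights, $m2^{\mathcal O(n)}$ points suffice, and $m2^{\Omega(n)}$ are needed in the worst case for a residual set of norms. For a fixed polygonal norm, and for elliptical norms with equal weights, we reduce the bound $\mathcal O(mn^2+n^4)$ to the optimal $\mathcal O(m+n^4)$.

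## 1. Introduction

A planner who has to place a polluting facility seldom knows in advance whether to protect the nearest town, the average town or some group in between. The ordered anti-Weber problem (OAWP) covers these choices by attaching a coefficient to each position in the sorted list of weighted distances. It is therefore useful to have one finite list of locations that contains an optimum for all coefficients. Since pollution need not spread equally in all directions, such a list is wanted for an arbitrary norm. Church and Drezner [3] review obnoxious location, and Nickel and Puerto [12] treat ordered objectives.

Saameño Rodríguez et al. [14] found such a list for the Euclidean norm. Guerrero García, Saameño Rodríguez and Muñoz Pérez [5] showed, for any norm, that an optimum lies in a set $C$ formed by the vertices of the region, the boundary points on a weighted bisector and the intersections of two weighted bisectors. For elliptical and rectilinear norms they obtained $\mathcal O(mn^2+n^4)$ candidates. In general, however, $C$ is infinite. Corbalán, Mazón and Recio [4] showed that two bisectors can meet infinitely often even for a strictly convex distance. For this reason the $\mathcal O(sn^5)$ algorithm announced by Lozano, Mesa and Plastria [8] is restricted to strictly convex norms whose bisectors meet at most $s$ times. In the different setting of several facilities on a network, Puerto and Rodríguez-Chía [13] proved that ordered median problems need not have dominating sets of polynomial size.

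In this paper we show that finiteness requires no assumption on the norm. Let $\nu$ be the least size of a list that is valid for all non-negative coefficients.

- For every norm and all weights, $\nu\le m10^n+n^n$, and the list can be taken inside $C$ (Theorem 4).
- For every norm and a bounded number of distinct weights, $\nu\le m2^{\mathcal O(n)}$, and polynomially many points suffice for the classical criteria (Theorem 5).
- For a residual set of norms there are instances with equal weights and $\nu\ge(m-1)2^{\lfloor n/2\rfloor-2}$ (Theorem 8). Hence no polynomial bound extends to all norms.
- For a fixed polygonal norm, and for elliptical norms with equal weights, the worst case is $\Theta(m+n^4)$. For elliptical norms with arbitrary weights it is $\Theta(mn^2+n^4)$ (Section 4).

The general bounds concern the size of the list; computation is discussed in Section 5. We do not know whether the term $n^n$ can be replaced by $2^{\mathcal O(n)}$ for unrestricted weights.

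## 2. The problem and its basic properties

Let $S$ be the closed region bounded by a simple polygon with $m$ vertices. Its *faces* are its vertices, its open edges and its interior. Let $P_1,\dots,P_n$, with $n\ge2$, be distinct sites with positive weights $w_i$. Write $\mathcal I_n=\{1,\dots,n\}$, $D_i(x)=w_i\|x-P_i\|$ and $D=(D_1,\dots,D_n)$, and let $v_1(x)\le\dots\le v_n(x)$ be the sorted entries of $D(x)$. A *criterion* is a vector $k\in\mathbb R^n$ with non-negative entries. The OAWP consists in maximizing over $S$ the function

$$f_k(x)=k\cdot v(x)=\sum_{r=1}^n k_rv_r(x).$$

An index $r<n$ is a *descent* of $k$ if $k_r>k_{r+1}$. The maxmin, maxisum, quantile, anticentrum and anticentdian criteria listed in [5] have at most one descent.

A subset of $S$ is a *dominating set* if it contains a maximizer of $f_k$ for every criterion $k$, and $\nu$ denotes the least size of such a set. We define $\nu_q$ in the same way for the criteria with at most $q$ descents, so that $\nu=\nu_{n-1}$. The result that we improve is the following:

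**Theorem 1** ([5]). *Let $C$ consist of the vertices of $S$, the boundary points where $D_i=D_j$ for some pair of distinct indices, and the interior points where this holds for two different pairs. Then $C$ is a dominating set.*

Every finite bound on $\nu$ is attained inside $C$:

**Proposition 1.** *If $\nu$ is finite, every dominating set has a dominating subset with $\nu$ points.*

**Proof.** Let $A$ be a dominating set of size $\nu$ and let $x\in A$. By minimality, $x$ is the only best point of $A$ for some criterion, and hence for all criteria in a nonempty open set $O\subset\mathbb R^n$. Suppose that $y\in S$ is optimal for some $k\in O$. The linear function $k'\mapsto k'\cdot(v(y)-v(x))$ is non-positive on $O$ and vanishes at $k$, so $v(y)=v(x)$. Thus every dominating set contains, for each $x\in A$, a point with the same vector $v$. □

For the lower bounds, call finitely many continuous functions on a compact set *separated* if their sets of maximizers are pairwise disjoint. A dominating set needs a different point for each member of a separated family of objectives.

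**Proposition 2.** *A separated family remains separated under sufficiently small uniform perturbations.*

**Proof.** Choose disjoint open neighbourhoods of the sets of maximizers. Outside its own neighbourhood, each function stays below its maximum by a positive margin. □

## 3. A finite dominating set for every norm

For $u\in\mathbb R^n$, let $\Sigma_r(u)=\min_{|U|=r}\sum_{i\in U}u_i$. Then $f_k=\Phi_k\circ D$, where

$$\Phi_k=k_n\Sigma_n+\sum_{r<n}(k_r-k_{r+1})\Sigma_r. \tag{1}$$

This is the usual representation of an ordered objective by partial sums. Each $\Sigma_r$ is concave and $\Sigma_n$ is linear, so only the terms that come from descents can fail to be convex. Also, $\Phi_k$ is non-decreasing in every coordinate, because $k\ge0$. Let $\mathcal U_r(x)$ be the family of sets $U$ that attain the minimum in $\Sigma_r(D(x))$.

Convexity along a line through an optimum is used in [5], and in [1] for lower envelopes of convex functions, to produce ties at an optimum. We use it to compare an optimum with any point that has the same ties, whatever happens between the two points.

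**Lemma 1.** *Let $x$ maximize $f_k$ on $S$ and let $y$ lie in the same face of $S$. If $\mathcal U_r(x)\subset\mathcal U_r(y)$ for every descent $r$ of $k$, then $y$ also maximizes $f_k$.*

**Proof.** Put $u(t)=D(x)+t\,(D(x)-D(y))$ and $h(t)=\Phi_k(u(t))$. Let $r$ be a descent. The members of $\mathcal U_r(x)$ attain $\Sigma_r(u(t))$ at $t=-1$ and at $t=0$. Hence they all give the same affine function of $t$, and they attain the minimum throughout $[-1,0]$. Every other $r$-set has a strictly larger sum at $t=0$, and so also near $0$. Therefore $\Sigma_r(u(t))$ is affine on $[-1,\varepsilon]$ for small $\varepsilon>0$. By (1), $h$ is convex on this interval.

For small $\varepsilon$, the point $z=x+\varepsilon(x-y)$ lies in the face of $x$. The convexity of each $D_i$ gives $D(z)\ge u(\varepsilon)$, whence

$$h(\varepsilon)\le f_k(z)\le f_k(x)=h(0).$$

Since $h$ is convex, $f_k(y)=h(-1)\ge h(0)=f_k(x)$. □

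Given $Q\subset\mathcal I_{n-1}$, call two points *$Q$-equivalent* if they lie in the same face and have the same family $\mathcal U_r$ for each $r\in Q$. These families depend only on the *weak ordering* of $D_1(x),\dots,D_n(x)$, that is, their order with ties recorded. Lemma 1 gives at once:

**Theorem 2.** *If all the descents of $k$ lie in $Q$, the set of optimal solutions is a union of $Q$-equivalence classes. In particular, a dominating set is obtained by choosing, in each face, one arbitrary point for each weak ordering that occurs there.*

Note that a single representative suffices even for a class with infinitely many components. On the boundary, most classes can be discarded:

**Theorem 3.** *For every norm and all weights, each segment $E$ has a subset of at most $10^n$ points that contains a maximizer of $f_k$ on $E$ for every criterion $k$.*

**Proof.** Identify $E$ with a real interval. Call a compact subinterval *plain* if on it every $v_r$ lies on or below its chord. On a plain interval, every $f_k$ is maximized at an endpoint. Define

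$$T_1=1,\qquad T_p=2\sum T_{p_1}\cdots T_{p_l}\quad(p\ge2),$$

where the sum runs over all sequences of $l\ge2$ positive integers with sum $p$.

Suppose that $J=[a,c]\subset E$, and that $\mathcal I_n$ is partitioned into ordered blocks so that $D_i\le D_j$ on $J$ whenever the block of $i$ precedes that of $j$. We claim that $J$ is a union of at most $\prod_Z T_{|Z|}$ plain intervals, where $Z$ runs over the blocks. We use downward induction on the number of blocks. The claim is trivial if $J$ is plain, which is the case when all the blocks are singletons.

Otherwise, some $v_r$ exceeds its chord at a point $b\in(a,c)$. After subtracting this chord from all the $D_i$, we may assume that $v_r(a)=v_r(c)=0<v_r(b)$. On $J$, the function $v_r$ is a fixed order statistic of the functions in one block $Z$. Fewer of these are non-positive at $b$ than at $a$ or at $c$. So there are $i,j\in Z$ with

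$$D_i(a)\le0<D_i(b),\qquad D_j(c)\le0<D_j(b).$$

Let $\theta=\max\{0,\max_{t\in J}\min_{l\in Z}D_l(t)\}$. If $\theta>0$, move $b$ to a point where $\min_{l\in Z}D_l=\theta$. In either case the displayed inequalities hold, and $D_i(b),D_j(b)\ge\theta$. By convexity, $D_i>\theta$ on $(b,c]$ and $D_j>\theta$ on $[a,b)$.

At $t\in J$, call $l\in Z$ *low* if $D_l(t)\le\theta$. Otherwise call it *falling* if the right derivative of $D_l$ at $t$ is negative, and *rising* if it is not. At every $t\ne b$, some index of $Z$ is low and some index is not. By convexity, as $t$ increases the type of an index can only advance in the order falling, low, rising.

List $Z$ by increasing $D_l(t)$, with rising indices before falling ones in a tie, and record the resulting word of types. Suppose that $t<t'$ give the same word. The set of falling indices can only shrink and the set of rising indices can only grow, so all the types are constant on $[t,t']$. On this interval, the set of pairs in which a falling index precedes a rising one can only grow. Its size is determined by the word, so this set is constant too. Hence the word, and the set of indices in each of its maximal runs, are constant on $[t,t']$.

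Thus each word occurs on an interval. For the words that occur at points $t\ne b$, the closures of these intervals cover $J$. On each closure we may split $Z$ into the runs of the word, of which there are at least two. The first run is low and the others alternate between falling and rising, so at most two words have given run lengths. The induction hypothesis and the definition of $T_{|Z|}$ prove the claim.

Finally, the sums $\tau_N=\sum_{p\le N}T_p10^{-p}$ satisfy $\tau_N\le1/5$, because inductively

$$\tau_N\le\frac1{10}+\frac{2\tau_{N-1}^2}{1-\tau_{N-1}}\le\frac15.$$

The claim for $J=E$ and a single block gives at most $2T_n\le10^n$ endpoints. □

We can now prove the main result:

**Theorem 4.** *For every norm and all positive weights, $C$ contains a dominating set with at most $m10^n+n^n$ points.*

**Proof.** Apply Theorem 3 to each closed edge. Add one interior point for each weak ordering that occurs in the interior; there are at most $n^n$ of these. If some optimum lies on the boundary, one of the chosen boundary points is optimal. Otherwise, by Theorem 2, one of the chosen interior points is optimal. So $\nu\le m10^n+n^n$, and Theorem 1 and Proposition 1 complete the proof. □

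In particular, the optimal value is a piecewise linear function of $k$ for every norm. The bound improves when there are few distinct weights:

**Theorem 5.** *Suppose that the weights take at most $\omega$ values. Then, for every norm and $1\le q\le n-1$,*

$$\nu_q\le(2m+1)\,(6n/q)^{(12\omega+1)q}.$$

*In particular, $\nu\le m2^{\mathcal O(n)}$ for bounded $\omega$.*

**Proof.** Call $\{i\mid D_i(x)\le t\}$, with $x\in\mathbb R^2$ and $t\in\mathbb R$, a *threshold set*. The positive homothets of a planar convex body have VC-dimension at most 3 [11, Theorem 3]. By Sauer's lemma [15], balls therefore cut at most $(p+1)^3$ subsets from $p$ points. Treating each weight separately, we see that threshold sets have at most $(p+1)^{3\omega}$ traces on any $p$ indices.

Fix $Q$ with $|Q|=q$. For $r\in Q$, the family $\mathcal U_r(x)$ consists of the $r$-sets lying between

$$L_r=\{i\mid D_i(x)<v_r(x)\}\quad\text{and}\quad L_r^+=\{i\mid D_i(x)\le v_r(x)\}.$$

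These sets form a chain of at most $2q$ threshold sets. The chain determines each $\mathcal U_r(x)$, since $L_r$ is its largest member with fewer than $r$ elements and $L_r^+$ is its smallest member with at least $r$. Choose $h$ with $2q<2^h\le4q$. Repeating members, write the chain as $A_1\subset\dots\subset A_{2^h-1}$, and put $A_0=\varnothing$ and $A_{2^h}=\mathcal I_n$.

We count these sequences by bisection. Before round $i=0,\dots,h-1$, the sets whose subscripts are multiples of $2^{h-i}$ are known. Their consecutive differences split $\mathcal I_n$ into $2^i$ parts, of sizes $p_1,\dots,p_{2^i}$. Each set halfway between two known ones is determined by its trace on one part. The number of choices in this round is therefore at most

$$\prod_j(p_j+1)^{3\omega}\le(1+n2^{-i})^{3\omega2^i}\le\bigl(2^{h-i}(1+n2^{-h})\bigr)^{3\omega2^i}.$$

Since $\sum_{i<h}2^i\le2^h$ and $\sum_{i<h}(h-i)2^i\le2^{h+1}$, the number of chains is at most

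$$\bigl(4(1+n2^{-h})\bigr)^{3\omega2^h}\le(6n/q)^{12\omega q}.$$

There are $2m+1$ faces and $\binom{n-1}{q}\le(6n/q)^q$ choices of $Q$, so Theorem 2 gives the result. □

## 4. Particular cases: $\ell_p$, polygonal and elliptical norms

Theorem 2 gives a polynomial bound for the usual norms, without any study of their bisectors.

**Corollary 1.** *For a fixed norm that is definable in an o-minimal structure on the real field, $\nu=\mathcal O(mn^2+n^4)$ for all weights. This includes the elliptical norms and every $\ell_p$ norm, $1\le p\le\infty$.*

**Proof.** By [2, Theorem 2.1], any $N$ fibres in $\mathbb R^d$ of a fixed closed definable set produce $\mathcal O(N^d)$ membership patterns. Apply this to the $n(n-1)$ sets $\{D_i\le D_j\}$, with sites and weights as parameters. We get $\mathcal O(n^4)$ weak orderings in the plane. Substituting $x=a+te$, with $a$ and $e$ as further parameters, gives $\mathcal O(n^2)$ on each edge. Theorem 2 now applies. The norms named are definable in the real exponential field, which is o-minimal [16]. □

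When the bisectors are made of straight pieces, the term $mn^2$ can be removed:

**Theorem 6.** *For a fixed norm with a polygonal unit ball and arbitrary weights, and for an elliptical norm with equal weights, $\nu\le m+\mathcal O(n^4)$. The region $S$ need not be convex.*

**Proof.** There is an arrangement of $\mathcal O(n^2)$ lines such that every $f_k$ is convex on each closed cell. In the elliptical case, take the bisectors. In the polygonal case, each $D_i$ is the maximum of a bounded number of affine functions, and we take all the lines on which two of these $\mathcal O(n)$ functions, with non-constant difference, agree.

Let $Z$ be a closed cell containing an optimum. Then some extreme point $x$ of the convex hull of $S\cap Z$ is optimal, and $x\in S\cap Z$. If $x$ is interior to $Z$, it must be a vertex of $S$. Otherwise $x$ lies on a closed edge $e\subset Z$ of the arrangement, and it is the first or the last point of $S$ along $e$. So the vertices of $S$ and two points on each of the $\mathcal O(n^4)$ edges form a dominating set. □

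To show that these bounds are optimal, we use distant sites to add linear terms to the objective. A norm is differentiable almost everywhere. Its gradients are not all proportional, since otherwise it would be constant in some direction. So there are unit vectors $e_1,e_2$ at which its derivatives $g_1,g_2$ exist and are linearly independent. Uniformly on $S$,

$$\|x\pm Re_i\|=R\pm g_i(x)+o(1)\qquad(R\to\infty). \tag{2}$$

**Lemma 2.** *Consider an instance with $n_0$ sites, criteria $k^1,\dots,k^p$ and linear forms $u_1,\dots,u_p$ such that the functions $f_{k^j}+u_j$ are separated on $S$. For any $n\ge n_0+4$, we can add $n-n_0$ sites of weight 1 and extend the criteria so that the $p$ resulting objectives are separated. If the last entry of $k^j$ is zero, its extension has at most two more descents.*

**Proof.** First add $n-n_0-4$ sites so distant that they rank after the old ones throughout $S$, and give these ranks the coefficient 0. Then add the sites $-Re_1$, $2Re_1$, $-3Re_2$ and $4Re_2$. For large $R$ they take the last four ranks, in this order. If $u_j=\alpha g_1+\beta g_2$, give these ranks the positive and negative parts $\alpha^+,\alpha^-,\beta^+,\beta^-$ as coefficients. At most two of them are positive, which gives the assertion on descents. By (2), the new objective is $f_{k^j}+u_j+o(1)$ up to a constant, and Proposition 2 applies. □

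**Theorem 7.** *Let $n\ge8$.*

(a) *For every norm and every convex $m$-gon, there is an instance with equal weights and $\nu\ge m+(\lfloor n/4\rfloor-1)^4$.*

(b) *For every elliptical norm and every $m\ge6$, there is a weighted instance on a convex $m$-gon with $\nu\ge\lfloor m/2\rfloor(\lfloor n/2\rfloor-2)^2$.*

**Proof.** The criterion $\bar k=(2s-1,\dots,1,0)$, applied to $2s$ numbers, gives the sum of their pairwise minima. Apply it to affine functions of one variable whose graphs form two families of $s$ parallel lines, crossing at $s^2$ distinct abscissae. The result is a concave piecewise linear function $\psi$ with $s^2$ breakpoints. Each breakpoint is the only maximizer of $\psi$ plus a suitable linear function.

(a) Let $s=\lfloor n/4\rfloor-1$ and put the origin in the interior of $S$. For $i=1,2$, consider the group of functions

$$g_i+\delta l+iH,\qquad -g_i+\delta sl+iH\qquad(l\in\mathcal I_s),$$

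with $H$ so large that the first group lies below the second on $S$. The crossings occur at the $s^2$ distinct values $g_i=\delta(sl'-l)/2$. The criterion $(\bar k,\bar k)$ therefore gives $\psi(g_1)+\psi(g_2)$ up to a constant.

For small $\delta>0$, the $s^4$ points at which both $g_1$ and $g_2$ are breakpoints are interior to $S$. Each of them is the only maximizer after a suitable linear form is added. Each vertex of $S$ is the only maximizer of a linear form, which we add to the zero criterion. This gives $m+s^4$ separated functions. By (2), sites of weight 1 approximate the $4s$ functions above uniformly, up to a common additive constant. Proposition 2 and Lemma 2 finish this case.

(b) After a linear change of coordinates, the norm is Euclidean. Let $M=\lfloor m/2\rfloor$ and $s=\lfloor n/2\rfloor-2$. Let $p_1,\dots,p_M$ be the vertices of a regular polygon inscribed in the unit circle. By slightly tilting the tangent at $p_j$, choose $d_j$ such that $p_j\cdot d_j=1$ and the line $p_j+\mathbb Rd_j$ meets this polygon only at $p_j$. For small $\varepsilon$, the segments

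$$E_j=\{p_j+\varepsilon td_j\mid -1\le t\le1\}$$

are edges of their convex hull $S$, which has $2M$ vertices. If $m$ is odd, add a vertex just outside one of the other edges.

Choose $\alpha_l,\beta_l$, for $l\in\mathcal I_s$, so that the $s^2$ differences $\beta_{l'}-\alpha_l$ are distinct and lie in $(-1,1)$. Let $h$ be the result of applying $\bar k$ to the functions $(1+\varepsilon\alpha_l)\|x\|$ and the constants $1+\varepsilon\beta_l$. On $E_j$ we have $\|x\|=1+\varepsilon t+\mathcal O(\varepsilon^2)$, so $h=\text{const}+\varepsilon\psi(t)+\mathcal O(\varepsilon^2)$. Fix a small $\varepsilon$. By Proposition 2, for each $j$ there are $s^2$ linear forms $u$ such that the functions $h+u$ are separated on $E_j$.

Let $\lambda_j$ be a linear form whose set of maximizers on $S$ is $E_j$. As $K\to\infty$, the maximizers of $h+u+K\lambda_j$ on $S$ accumulate only at maximizers of $h+u$ on $E_j$. For large $K$ we thus have $Ms^2$ functions that are separated on $S$.

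The functions $(1+\varepsilon\alpha_l)\|x\|$ are uniformly approximated by weighted distances to distinct sites near the origin. Each constant $c$ is approximated by a site at a large distance $R$ with weight $c/R$. Proposition 2 and Lemma 2 complete the proof. □

## 5. The algorithms

In the cases of Theorem 6, the problem is solved as follows:

**Step 1** Construct the arrangement of lines, clipped to a box whose interior contains $S$.

**Step 2** List the vertices of $S$ and the first and last points of $S$ on each edge of the arrangement.

**Step 3** For each criterion of interest, select the best listed point.

After linear preprocessing, a ray-shooting query in a simple polygon takes $\mathcal O(\log m)$ time [6]. Apply this to $S$ and to the rest of the box, cut into two simple polygons. Each edge needs a bounded number of ray-shooting and point-location queries, so Steps 1 and 2 take $\mathcal O(m+n^4\log m)$ real arithmetic operations.

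For an arbitrary norm, we give no procedure for finding the representatives in Theorem 2. For a given criterion, however, convex minimization can replace the computation of bisectors. Fix $\varepsilon>0$. For a permutation $\sigma$ and a weak ordering $\pi$, put

$$g_\sigma(x)=\sum_rk_rD_{\sigma(r)}(x)+\varepsilon\|x\|_2^2,\qquad h_\pi=\max\{g_\sigma\mid\sigma\text{ is compatible with }\pi\}.$$

The function $h_\pi$ is strongly convex, so it has a unique minimizer $x_{F,\pi}$ on the affine hull of each face $F$. There are at most $m+(m+1)n^n$ such points, whatever the norm and $\varepsilon$.

**Proposition 3.** *One of the points $x_{F,\pi}$ lies in $S$ and has a value within $\varepsilon\max_{x\in S}\|x\|_2^2$ of the optimum.*

**Proof.** A maximizer $x$ of $f_k+\varepsilon\|\cdot\|_2^2$ on $S$ has the stated accuracy. Let $F$ be its face and $\pi$ its weak ordering. At each point near $x$, this function equals some $g_\sigma$ compatible with $\pi$, and all these $g_\sigma$ agree at $x$. Suppose that $h_\pi(y)<h_\pi(x)$ for some $y$ in the affine hull of $F$. By convexity, all these $g_\sigma$ are then larger at $x+t(x-y)\in F$ than at $x$, for small $t>0$. This contradicts the choice of $x$, so $x=x_{F,\pi}$. □

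## 6. An example of exponential size

We give the norms on $\mathbb R^2$ the topology of uniform convergence on bounded sets. They form an open subset of the complete space of seminorms, and hence a Baire space. The construction below nests scales in the manner of lower bounds for parametric programming [10]. A category argument, of the kind used in [9] for another problem, then provides norms that work for all sizes at once.

**Theorem 8.** *Every norm in a certain residual set has the following property. For all integers $m\ge3$, $s,q\ge1$ and $n\ge2sq+4$, there is an instance with $n$ sites of equal weight, on a convex $m$-gon, such that*

$$\nu\ge\nu_{q+2}\ge(m-1)(s+1)^q.$$

**Proof.** Fix $m,s,q,n$ and write $M=m-1$ and $B=s+1$. Consider the norms for which some such instance has $MB^q$ separated objectives, each with at most $q+2$ descents. By Proposition 2, they form an open set. There are countably many choices of the parameters, so it suffices to prove that this set is dense.

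*Functions of one variable.* For $0\le j<q$, let $z_j$ be a continuous function on $[0,M]$ that maps each interval between consecutive multiples of $B^{-j}$ affinely onto $[-B,B]$. Write $z_j=a_j-b_j$, where $a_j$ and $b_j$ are convex and piecewise linear, with breakpoints only at multiples of $B^{-j}$. By adding the same linear function to $a_j$ and $b_j$, arrange that all the slopes are positive and that those of $a_{j+1},b_{j+1}$ exceed those of $a_j,b_j$. Joining the graphs, we obtain a convex piecewise linear function $\phi\ge0$ on $\mathbb R$ such that

$$\phi(jM+t)-a_j(t)\quad\text{and}\quad\phi(-jM-t)-b_j(t)\quad\text{are constant on }[0,M]. \tag{3}$$

Let group $j$ consist of the $2s$ functions $a_j+l+jH$ and $b_j+l+jH$, for $l\in\mathcal I_s$. Take $H$ so large that each group lies below the next. Let $G_j$ be the sum of the $s$ smallest functions of group $j$. Choosing $u$ functions of the first kind and $s-u$ of the second gives

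$$G_j=sb_j+\mu(z_j)+\text{const},\qquad\mu(z)=\min_{u=0,\dots,s}u(z+u-s).$$

The concave function $\mu$ has its breakpoints at $1-s,3-s,\dots,s-1$, and these divide $[-B,B]$ into $B$ equal parts. Hence $G_j$ is affine between consecutive multiples of $B^{-j-1}$. Its slope drops strictly at each such multiple that is not a multiple of $B^{-j}$.

Put $G=\sum_j\theta^jG_j$ with $\theta>0$. Let $t\in(0,M)$ be a non-integer multiple of $B^{-q}$, and let $j$ be the least index for which $t$ is a multiple of $B^{-j-1}$. The terms with index below $j$ have no breakpoint at $t$. The term $\theta^jG_j$ has a drop in slope of order $\theta^j$, while the later terms change the slope by $\mathcal O(\theta^{j+1})$. So, for small $\theta$, the slope of $G$ drops at every such $t$.

Let $\chi$ be the piecewise linear function interpolating the values $i(M-i)$ at $i=0,\dots,M$. For large $K>0$, the function $G+K\chi$ is concave, with a breakpoint at every multiple of $B^{-q}$ in $(0,M)$. The set

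$$S_1=\{(t,y)\mid0\le t\le M,\ 0\le y\le\chi(t)\}$$

is a convex $m$-gon. For each multiple $t^*$ of $B^{-q}$ in $[0,M]$, there is a $\lambda$ such that $(t^*,\chi(t^*))$ is the only maximizer on $S_1$ of

$$G(t)+Ky-\lambda t. \tag{4}$$

This gives $MB^q+1$ separated functions.

*Realization by a norm.* Polygonal norms are dense, so it suffices to approximate a polygonal norm $N$. Choose linear coordinates in which one side of its unit ball contains the points $(\tau,1)$ with $|\tau|\le qM+1$. Then $N(t,y)\ge|y|$ everywhere. Let $\alpha\tau+\beta$ run over the affine pieces of $\phi(\tau)$ and define

$$N_\varepsilon(t,y)=\max\Bigl\{N(t,y),\ \max_{(\alpha,\beta)}|y+\varepsilon(\alpha t+\beta y)|\Bigr\}.$$

This is a norm, and it tends to $N$ as $\varepsilon\to0$. For small $\varepsilon>0$ it satisfies $N_\varepsilon(\tau,1)=1+\varepsilon\phi(\tau)$ whenever $|\tau|\le qM+1$.

Take $S=\{(t,\varepsilon^2y)\mid(t,y)\in S_1\}$. For fixed $\eta$, homogeneity and symmetry show that the distance from $(t,\varepsilon^2y)$ to the site $(-jM,\mp(1+\varepsilon\eta))$ is

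$$1+\varepsilon\bigl(\eta+\phi(\pm(jM+t))\bigr)+\mathcal O(\varepsilon^2),$$

uniformly on $S_1$. By (3), we can choose $2sq$ distinct sites so that the coefficients of $\varepsilon$ are exactly the functions of the $q$ groups.

Let $k$ give the coefficient $\theta^j$ to the first $s$ ranks of group $j$, and 0 to its other $s$ ranks. This criterion has $q$ descents and last entry 0, and

$$f_k=\text{const}+\varepsilon G(t)+\mathcal O(\varepsilon^2).$$

Moreover, $\varepsilon(Ky-\lambda t)$ is a linear form in the point $(t,\varepsilon^2y)$. By (4) and Proposition 2, adding these forms to $f_k$ gives a separated family for all small $\varepsilon$. By Lemma 2, $N_\varepsilon$ belongs to the open set defined at the start of the proof. □

Smooth and strictly convex norms also form a residual set [7], so Theorem 8 holds for some of them. For $n\ge6$, the choice $s=1$ gives $\nu\ge(m-1)2^{\lfloor n/2\rfloor-2}$. Thus the factor multiplying $m$ in Theorem 4 must be exponential in $n$.

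The dependence on the number of descents in Theorem 5 is also of the right form. Let $n\ge6$ and $3\le q\le n-1$. Apply Theorem 8 with $q'=\min\{q-2,\lfloor n/2\rfloor-2\}\ge q/6$ in place of $q$, and with $s=\lfloor(n-4)/(2q')\rfloor$. Then $s+1\ge\max\{2,n/(6q)\}\ge(2n/q)^{1/5}$. For each norm in the residual set, the largest value of $\nu_q$ over instances with equal weights therefore lies between

$$(m-1)(2n/q)^{q/30}\qquad\text{and}\qquad(2m+1)(6n/q)^{13q}.$$
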